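# Learning Through Exploding Gradients: Sharp Theory for Real-Time Recurrent Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Real-time recurrent learning (RTRL) updates a recurrent network after every input, so its gradients are computed from stale weights. Existing convergence proofs rely on contraction or moment assumptions that exclude heavy-tailed, exploding gradients. We remove this restriction by treating RTRL as an infinitely deep pipeline with weight stashing. Our first contribution is a global convergence theorem. If the network with frozen weights forgets its initial state in $p$-th moment, $1<p<2$, then RTRL with clipped steps reaches squared gradient norm $O(T^{-(p-1)/p})$ after $T$ inputs. The gradients may have infinite variance, and the objective need not have a Lipschitz gradient. Almost sure convergence requires only forgetting in mean. Our second contribution is sharpness: the exponent is optimal for constant stepsizes and clipping levels, the moment threshold $1$ cannot be lowered, and without clipping RTRL can diverge on a convex objective with arbitrarily small stepsizes. Our third contribution is the same rate for truncated backpropagation through time.

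## 1 Introduction

A recurrent network that learns from a stream cannot wait for the stream to end. RTRL (Williams and Zipser, 1989) carries the derivative of the hidden state forward in time and changes the weights at every step. The state and its derivative then depend on all earlier versions of the weights, so the update is not a gradient of the current network. Williams and Zipser argued informally that a small learning rate makes this harmless.

Rigorous versions of that argument exist near an optimum (Massé and Ollivier, 2020) and for contractive networks (Lam et al., 2025). They leave out a well-known difficulty of recurrent training. A network that forgets on typical inputs can amplify perturbations on rare ones, which produces very large gradients (Pascanu et al., 2013). To our knowledge, the following problem has remained open:

> Does RTRL converge when gradients explode, and how much stability does it need?

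We approach it with an idea from the analysis of PipeDream by Ilin and Richtárik (2026). They observe that weight stashing yields an exact gradient of a *mixed model*, whose stages hold weights of different ages. They bound its distance from the current model by the delay times the step length. An unrolled RTRL run is such a model, with one stage per time step. Its delay is unbounded, so we apply their estimate on windows of fixed length and use it to transfer stability from frozen networks to the mixed one.

We make three contributions.

1. We prove finite-time and almost sure convergence of clipped RTRL, and of unbiased approximations such as UORO, under moment stability of the frozen network. For any smooth network with bounded state, one fixed schedule reaches stationarity unless the weights are unbounded or accumulate outside the mean-stable region.
2. We show that the rate exponent and the moment threshold are sharp, and that clipping cannot be dropped. In particular, a small learning rate alone does not justify RTRL.
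3. We analyze truncated backpropagation through time (TBPTT), which replaces staleness by a truncation bias, and obtain the same exponent.

### 1.1 Notation

We write $|\cdot|$ for Euclidean and operator norms, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Appendix A lists the main symbols.

## 2 Related Work

**Online recurrent learning.** Massé and Ollivier (2020) prove local convergence of RTRL, UORO and TBPTT. Their data model is more general than ours, but they require the linearized dynamics along the optimal trajectory to be uniformly stable. Our condition on Jacobian noise is modeled on theirs. Lam et al. (2025) prove convergence to stationarity for a class of networks through a contraction argument. In online control, Lin et al. (2023) obtain regret bounds for a closely related method under pathwise contraction. Farr et al. (2026) bound the staleness error of the RTRL Jacobian.

**Stochastic approximation.** We use the Poisson-equation method of Benveniste et al. (1990). Finite-time results for parameter-dependent Markov noise (Karimi et al., 2019; Che et al., 2024) assume a Lipschitz gradient and at least second moments. Both can fail here. For SGD with fresh unbiased gradients, Fatkhullin et al. (2025) obtain our exponent, with a lower bound for SGD, by assuming Hölder smoothness and bounded $p$-th moments. We derive both properties from the dynamics and handle dependent, stale gradients. The principle that slow variation preserves stability is classical (Desoer, 1969) and is also used by Lin et al. (2023).

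**Exploding gradients.** Pascanu et al. (2013) advocated clipping for recurrent networks. Random linear recursions that contract only on average typically have power-law tails (Kesten, 1973). Wang et al. (2023) relate expanding dynamics to fractal objectives in policy optimization, and our threshold example has the same character.

## 3 Background: Why Is RTRL Stale?

A network with frozen weights $\theta\in\mathbb R^d$ has states and long-run loss

$$
h^\theta_{t+1}=f(\theta,h^\theta_t,x_t),\qquad F(\theta)=\lim_{t\to\infty}\mathbb E\,\ell(\theta,h_t^\theta,x_t).
$$

The existence and differentiability of $F$ are part of what we prove. Assumptions 1–3 hold throughout.

**Assumption 1 (Data).** The sequence $(x_t)$ is a Markov chain with kernel $P$, and $\sup_{x,x'}\|P^n(x,\cdot)-P^n(x',\cdot)\|_{\rm TV}$ decays geometrically.

The input and label may be any functions of $x_t$, so the chain may be hidden.

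**Assumption 2 (Network).** The state space $\mathcal S\subset\mathbb R^m$ is compact and convex, $f$ takes values in $\mathcal S$, and $\ell$ is bounded below. Both maps are measurable and $C^2$ in $(\theta,h)$. For $\theta$ in a bounded set, $\ell$ and the first two derivatives of $f$ and $\ell$ are bounded uniformly in $(h,x)$.

This covers tanh networks and GRUs with bounded data and a smooth nonnegative loss.

**Algorithm 1 (Clipped RTRL).** Start from $\theta_0,h_0,x_0,J_0$. At step $t$, evaluate $f$, $A_t=\partial_hf$, $B_t=\partial_\theta f$ and the derivatives of $\ell$ at $(\theta_t,h_t,x_t)$, and set

$$
\begin{aligned}
g_t&=\nabla_\theta\ell+J_t^\top\nabla_h\ell, & h_{t+1}&=f(\theta_t,h_t,x_t),\\
J_{t+1}&=A_tJ_t+B_t+\Xi_t, & \theta_{t+1}&=\theta_t-\operatorname{clip}_{\delta_t}(\gamma_tg_t).
\end{aligned}
$$

Here $\operatorname{clip}_\delta(v)=v\min\{1,\delta/|v|\}$, and the sequences $\gamma_t,\delta_t$ are deterministic. Exact RTRL has $J_0=0$ and $\Xi_t=0$. The term $\Xi_t$ allows cheaper randomized Jacobians.

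**Assumption 3 (Jacobian noise).** The matrix $\Xi_t$ is generated from the history up to $x_t$ and from fresh randomness independent of the data. It has conditional mean zero and satisfies $|\Xi_t|\le\sigma(1+|B_t|)(1+|A_tJ_t|)^{1/2}$.

Appendix B.5 verifies this for UORO (Tallec and Ollivier, 2018).

**From recurrences to pipelines.** Let $h_t(z_0,\dots,z_{t-1})$ be the state of the unrolled network whose $k$-th stage uses weights $z_k$. By the chain rule, exact RTRL computes

$$
J_t=\sum_{k<t}A_{t-1}\cdots A_{k+1}B_k=\partial_v\,h_t(\theta_0+v,\dots,\theta_{t-1}+v)\big|_{v=0}.
$$

Each stage is differentiated at the weights it used in the forward pass, which is the weight-stashing rule. Controlling $J_t$ therefore requires stability of the mixed model $(\theta_0,\theta_1,\dots)$, whose weights depend on the data.

## 4 Clipped RTRL: A Global Theory

Our stability condition concerns frozen networks only. For $p>0$, define

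$$
\Lambda_n(\theta,p)=\sup_{h_0,x_0}\mathbb E\left|\frac{\partial h_n^\theta}{\partial h_0}\right|^p .
$$

**Definition 4.1.** A set $\Theta\subseteq\mathbb R^d$ is *$p$-stable* if there are $r>0$, $M\ge1$ and an integer $n_0\ge1$ with the following property. For every $\theta$ in the open $r$-neighborhood $\Theta^r$ of $\Theta$, the first two derivatives of $f$ and $\ell$ have norm at most $M$, and $\Lambda_{n_0}(\theta,p)\le1/2$.

For example, take $h_{t+1}=\tanh(wh_t+ux_t)$ with independent inputs uniform on $[-1,1]$. Since $\int\operatorname{sech}^2=2$, for $p\geq1$ we have $\Lambda_n\le|w|^p(|w|^p/|u|)^{n-1}$. Every compact set on which $|w|^p<|u|$ is therefore $p$-stable. The recurrent weight can be arbitrarily large, even though a run of $n$ inputs near zero amplifies perturbations of $h_0=0$ by about $|w|^n$.

Below, $C$ denotes constants that depend only on $p,r,M,n_0,d,\sigma,|J_0|$, the diameter of $\mathcal S$ and the constants in Assumption 1. Let $\Delta_0=F(\theta_0)-\inf\ell$.

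**Theorem 4.2 (Convergence of clipped RTRL).** Let $\Theta$ be $p$-stable with $p\in(1,2]$. Then $F$ exists and is continuously differentiable on $\Theta^r$. Run Algorithm 1 from $\theta_0\in\Theta$ with nonincreasing $\gamma_t\in(0,1]$ and

$$
0<\delta_t\le\delta_\star:=\min\left\{\frac r{2n_0},\ \frac1{10n_0^3M^{2n_0}}\right\}.
$$

Put $\tau=\inf\{t:\theta_t\notin\Theta\}$ and $\mathcal E_T=\sum_{t<T}\gamma_t^p\big(\delta_t^{1-p}+\log(1/\gamma_t)\big)$.

(i) For every $T\ge1$,

$$
\mathbb E\sum_{t<T\wedge\tau}\gamma_t|\nabla F(\theta_t)|^2\le\Delta_0+C+C\mathcal E_T .
$$

(ii) If $\sum_t\gamma_t=\infty$ and $\mathcal E_\infty<\infty$, then almost surely on $\{\tau=\infty\}$ the sequence $F(\theta_t)$ converges and $\nabla F(\theta_t)\to0$.

(iii) If $F\ge F(\theta_0)+a$ on $\Theta^r\setminus\Theta$ for some $a>0$, then $\mathbb P(\tau<\infty)\le C(\mathcal E_\infty+\mathcal E_\infty^{1/p})/a$.

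Appendix B contains the proof. When $\Theta=\mathbb R^d$, we have $\tau=\infty$ and the conclusions are unconditional. Part (iii) shows that small steps keep the iterates in a stable basin with high probability.

For constant $\gamma$ and $\delta$, part (i) reads

$$
\frac1T\,\mathbb E\sum_{t<T\wedge\tau}|\nabla F(\theta_t)|^2\le\frac{\Delta_0+C}{\gamma T}+C\left(\frac\gamma\delta\right)^{p-1}+C\gamma^{p-1}\log\frac1\gamma. \tag{1}
$$

The first term measures optimization progress. The other two account for clipping, noise and staleness. Two exponents match in the proof: $p$-stability gives $J_t$ a bounded $p$-th moment, and it makes the relevant averages $(p-1)$-Hölder in the weights. Up to a logarithm, one weight change then costs $\gamma|J_t|(\gamma|J_t|)^{p-1}$, whose expectation is $O(\gamma^p)$.

**Corollary 4.3 (Stepsize choice).** Fix a sufficiently small $\delta>0$, independent of $T$. For $p\in(1,2)$ and $\gamma=T^{-1/p}$, the left side of (1) is $O(T^{-(p-1)/p})$. For $p=2$ and $\gamma=(T\log T)^{-1/2}$, it is $O(\sqrt{\log T/T})$.

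**From stable sets to arbitrary networks.** Every network has a possibly empty *mean-stable region*

$$
\mathcal U=\{\theta:\Lambda_n(\theta,1)<1\text{ for some }n\}.
$$

The next result needs no knowledge of this region or of any stability constant.

**Theorem 4.4 (Stationarity or loss of stability).** Run Algorithm 1 from any initial point with $\gamma_t=1/(t+1)$ and $\delta_t=\sqrt{\gamma_t}$. Almost surely, at least one of the following holds:

(i) the sequence $(\theta_t)$ is unbounded or has a limit point outside $\mathcal U$;

(ii) $\theta_t\in\mathcal U$ for all large $t$, $F(\theta_t)$ converges, and $\nabla F(\theta_t)\to0$.

The proof is in Appendix B.4.

## 5 Limits of RTRL

The results of this section concern exact RTRL with $d=1$. They are proved in Appendix C.

**Theorem 5.1 (Lower bound).** For every $\kappa\ge1$ there are $c>0$ and a family of instances with the following properties. For each $p<\kappa$, the set $\mathbb R$ is $p$-stable, with all constants uniform over the family, and $\Delta_0\le2$. For every $T\ge1$, constant stepsize $\gamma\in(0,1]$ and constant clipping level $\delta\in(0,\infty]$, some instance satisfies, on every sample path,

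$$
\min_{t<T}|F'(\theta_t)|^2\ge c\max\left\{\min\Big(1,\frac1{\gamma T}\Big),\ \gamma^{\kappa-1}\right\}\ge c\,T^{-(\kappa-1)/\kappa}.
$$

Since $\kappa$ can be arbitrarily close to $p$, no tuning of constant $\gamma$ and $\delta$ improves the exponent in Corollary 4.3. At $\kappa=1$ the lower bound does not decay at all. At this threshold, stationarity can even be undefined.

**Proposition 5.2 (The threshold is sharp).** There is an instance for which $\mathbb R$ is $p$-stable for every $p<1$ and $\sup_{n,\theta}\Lambda_n(\theta,1)<\infty$, but $F$ is nowhere differentiable.

The clipping in (1) acts only on gradients larger than $\delta/\gamma$, so it is rarely active. It still cannot be removed.

**Proposition 5.3 (Small stepsizes do not suffice).** There is an instance for which $\mathbb R$ is $2$-stable and $F(\theta)=\frac12\sqrt{1+(\theta-1)^2}$, with the following property. For every $\gamma\in(0,1]$ and $\alpha\ge0$, unclipped RTRL with $\gamma_t=\gamma(t+1)^{-\alpha}$, started at the minimizer, satisfies $F(\theta_t)\to\infty$ with positive probability.

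In this example one large update makes the mixed model unstable, and the instability produces further large updates. With clipping at level $\delta_\star$ and $\alpha\in(1/2,1]$, Theorem 4.2 gives $\theta_t\to1$ almost surely on the same instance.

## 6 Truncated BPTT as an Alternative

A second way to control the mixed model is never to differentiate across a weight change. TBPTT (Williams and Peng, 1990) freezes the weights $\vartheta_j$ during a chunk of $H$ inputs. It computes the gradient $G_j$ of the chunk's total loss, treating the incoming state as a constant, and sets $\vartheta_{j+1}=\vartheta_j-\gamma G_j$. The hidden state is carried into the next chunk.

**Theorem 6.1 (Convergence of TBPTT).** Let $\mathbb R^d$ be $p$-stable with $p\in(1,2]$. If $\vartheta_0=\theta_0$, $1\le H\le\gamma^{-1/2}$ and $T=NH$, then

$$
\frac1N\sum_{j<N}\mathbb E|\nabla F(\vartheta_j)|^2\le\frac{2\Delta_0}{\gamma T}+C\gamma^{p-1}+\frac C{H^2}.
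$$

The proof is in Appendix D. Table 1 compares the methods.

| Method | Squared gradient norm | Requirement |
|---|---|---|
| RTRL without clipping | need not tend to zero | — |
| Clipped RTRL or UORO | $O(T^{-(p-1)/p})$ | small constant $\delta$ |
| TBPTT | $O(T^{-(p-1)/p})$ | $H\asymp T^{(p-1)/(2p)}$ |

*Table 1: Guarantees after $T$ inputs when $\mathbb R^d$ is $p$-stable and $1<p<2$.*

**Which method is preferable?** TBPTT needs no clipping, but our bound requires its chunks to grow with the target accuracy. Clipped RTRL attains the same rate with memory independent of $T$.

## 7 Conclusion

Viewing RTRL as a pipeline with stashed weights gives a convergence theory that allows exploding gradients. Forgetting in mean is the sharp moment condition, the number of stable moments determines the rate, and clipping transfers stability from frozen networks to the network actually run.

We have not optimized the dependence on the window $n_0$, and $\delta_\star$ can be exponentially small in it. Our lower bound concerns RTRL with constant hyperparameters. Whether another online method has a better exponent remains open.

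## Appendix A: Table of Notation

| Symbol | Meaning |
|---|---|
| $A_t,B_t,J_t$ | One-step derivatives and accumulated Jacobian |
| $\gamma_t,\delta_t$ | Stepsize and maximal step length |
| $r,M,n_0$ | Constants of Definition 4.1 |
| $\tau$ | Exit time from $\Theta$ |
| $\nu=p-1$ | Hölder exponent |
| $\mathcal F_t$ | History generated by $x_0,\dots,x_t$ and the auxiliary randomness before step $t$ |
| $K_t$ | $(1+\lvert J_t\rvert)\mathbf 1\{t\le\tau\}$ |
| $P_\theta\varphi(h,x)$ | $\int\varphi(f(\theta,h,x),x')\,P(x,dx')$ |

## Appendix B: Convergence of Clipped RTRL

We use one standard consequence of the Doob and Burkholder inequalities (Hall and Heyde, 1980, Chapter 2). For martingale differences $X_t$ in $\mathbb R^d$ and $p\in(1,2]$,

$$
\mathbb E\sup_n\Big|\sum_{t\le n}X_t\Big|^p\le C\sum_t\mathbb E|X_t|^p. \tag{2}
$$

The series converges almost surely when the right side is finite.

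### B.1 Frozen networks

**Lemma B.1 (Stability is an open condition).**

(a) If $\Theta$ is $p$-stable, then $\Lambda_n(\theta,p)^{1/p}\le C\rho^n$ on $\Theta^r$ for some $\rho\in(0,1)$. Moreover, $\Theta$ is $p'$-stable for all $p'>p$ sufficiently close to $p$.

(b) The set $\mathcal U$ is open, and each compact subset of it is $p$-stable for some $p\in(1,2]$.

*Proof.* The chain rule and the Markov property give $\Lambda_{n+k}\le\Lambda_n\Lambda_k$, which implies the decay in (a). For $p'$ close to $p$, we have $\Lambda_{n_0}(\theta,p')\le M^{n_0(p'-p)}/2\le0.7$. Hence $\Lambda_{2n_0}(\theta,p')\le1/2$.

For fixed $n$, the matrix $\partial h_n^\theta/\partial h_0$ is locally bounded and locally Lipschitz in $\theta$, uniformly in the initial state and the inputs. So $\Lambda_n$ is continuous in $(\theta,p)$. Each $\theta\in\mathcal U$ therefore has a ball, an integer $n$ and an exponent $p_\theta>1$ such that $\Lambda_n\le c<1$ on the ball for all $p\in[1,p_\theta]$. By submultiplicativity, $\Lambda_k\to0$ uniformly there. A finite subcover proves (b). ∎

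In the rest of B.1–B.3, $\Theta$ is $p$-stable, $p\in(1,2]$ and $\nu=p-1$. Whenever two weight vectors are compared, the segment between them lies in $\Theta^r$.

**Lemma B.2 (Regularity and correctors).** The function $F$ exists and is continuously differentiable on $\Theta^r$. There are functions $V(\theta,h,x)\in\mathbb R^m$ and $U(\theta,h,x)\in\mathbb R^d$, and a constant $\varrho\in(0,1)$, with the following properties.

(a) The functions $\nabla F$, $V$ and $U$ are bounded by $C$.

(b) When $\theta$ moves a distance $\eta$, the functions $\nabla F$ and $V$ change by at most $C\eta^\nu$, and $U$ changes by at most $C\omega(\eta)$. Here $\omega(\eta)=\sum_{n\ge0}\min\{\eta^\nu,\varrho^n\}$.

(c) For every matrix $J$, at every $(\theta,h,x)$,

$$
\nabla_\theta\ell+J^\top\nabla_h\ell=\nabla F+\big(J^\top V+U\big)-\big((\partial_hf\,J+\partial_\theta f)^\top P_\theta V+P_\theta U\big). \tag{3}
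$$

*Proof.* In this proof, $h_n,A_n,B_n$ refer to the frozen network started from $(h,x)$. Put $D_{k,n}=A_{n-1}\cdots A_k$, with $D_{k,k}=I$, and $D_n=D_{0,n}$.

*Step 1: Sensitivity of the state.* By Lemma B.1 and the Markov property,

$$
\mathbb E\big[|D_{k,n}|^p\mid x_0,\dots,x_k\big]^{1/p}\le C\rho^{n-k}. \tag{4}
$$

Thus $\partial_\theta h_n=\sum_{k<n}D_{k+1,n}B_k$ has $L^p$ norm at most $C$. Let primes denote a second network with weights $\theta'$, initial state $h'$ and the same inputs. Integrating along the segment from $(\theta,h)$ to $(\theta',h')$ and using Minkowski's inequality gives

$$
\|h_n-h_n'\|_p\le C\big(|\theta-\theta'|+\rho^n|h-h'|\big). \tag{5}
$$

*Step 2: Sensitivity of the derivative.* Let $\eta=|\theta-\theta'|+|h-h'|$. A bounded Lipschitz function is $\nu$-Hölder, so

$$
|A_k-A_k'|\le C\big(|\theta-\theta'|+|h_k-h_k'|\big)^\nu .
$$

By (5), $\|A_k-A'_k\|_{p/\nu}\le C\eta^\nu$. The same bound holds for the difference between the two values of $\nabla_h\ell$ at time $k$. Now write

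$$
D_n-D_n'=\sum_{k<n}D_{k+1,n}(A_k-A_k')D_k'.
$$

In each term, condition on $x_0,\dots,x_{k+1}$ and apply (4) to the first factor. Then apply Hölder's inequality, with conjugate exponents $p/\nu$ and $p$, to the other two. This gives

$$
\mathbb E|D_n-D'_n|\le C\sum_{k<n}\rho^{n-k-1}\eta^\nu\rho^k\le Cn\rho^{n}\eta^\nu .
$$

Define

$$
V(\theta,h,x)=\sum_{n\ge0}\mathbb E\big[D_n^\top\nabla_h\ell(\theta,h_n,x_n)\big],\qquad b=\nabla_\theta\ell+(\partial_\theta f)^\top P_\theta V .
$$

The $n$-th term of $V$ is at most $C\rho^n$, and it changes by at most $C(n+1)\rho^n\eta^\nu$. Hence $V$ and $b$ are bounded and $\nu$-Hölder in $(\theta,h)$, uniformly in $x$. The Markov property gives $V=\nabla_h\ell+(\partial_hf)^\top P_\theta V$. Consequently, for every $J$,

$$
\nabla_\theta\ell+J^\top\nabla_h\ell=b+J^\top V-(\partial_hf\,J+\partial_\theta f)^\top P_\theta V. \tag{6}
$$

*Step 3: Long-run averages.* Let $\varphi(h,x)$ be bounded and uniformly $\nu$-Hölder in $h$. Fix $h^\circ\in\mathcal S$ and put $k=\lfloor n/2\rfloor$. By (5), $P_\theta^{n-k}\varphi(h,x)$ differs from $P_\theta^{n-k}\varphi(h^\circ,x)$ by $O(\rho^{\nu(n-k)})$. The latter is a bounded function of $x$ alone, so by Assumption 1 its image under $P^k$ has geometrically small oscillation.

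It follows that $P_\theta^n\varphi$ has oscillation $O(\varrho^n)$ for some $\varrho\in(0,1)$. Coordinatewise, its supremum is nonincreasing in $n$ and its infimum is nondecreasing. So there is a constant $\pi_\theta(\varphi)$ with

$$
|P_\theta^n\varphi-\pi_\theta(\varphi)|=O(\varrho^n). \tag{7}
$$

The implied constant depends on $\varphi$ only through its bound and its Hölder constant. In particular, $F(\theta)=\pi_\theta(\ell(\theta,\cdot,\cdot))$ exists.

*Step 4: The gradient.* Apply (6) at $(\theta,h_n,x_n)$ with $J=\partial_\theta h_n$, take expectations, and sum over $n<N$. The last two terms telescope to a bounded quantity. By (7),

$$
\nabla_\theta\,\frac1N\sum_{n<N}\mathbb E\,\ell(\theta,h_n,x_n)=\pi_\theta(b)+O(1/N)
$$

uniformly on $\Theta^r$. The averaged losses converge to $F$, so $F$ is $C^1$ and $\nabla F(\theta)=\pi_\theta(b)$.

Write $b_\theta=b(\theta,\cdot,\cdot)$. By (5) and the Hölder continuity of $b$, we have $|P_\theta^nb_\theta-P_{\theta'}^nb_{\theta'}|\le C|\theta-\theta'|^\nu$ for all $n$. Letting $n\to\infty$ gives the same bound for $\nabla F$. Finally, set

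$$
U=\sum_{n\ge0}\big(P_\theta^nb_\theta-\nabla F(\theta)\big).
$$

The $n$-th term is at most $C\varrho^n$ and changes by at most $C|\theta-\theta'|^\nu$. This proves (a) and (b). Substituting $b=\nabla F+U-P_\theta U$ into (6) proves (c). ∎

### B.2 The mixed model

From here on, $h_t,A_t,B_t$ refer to Algorithm 1 under the hypotheses of Theorem 4.2.

**Lemma B.3 (Moments of the stale Jacobian).** The variables $K_t=(1+|J_t|)\mathbf 1\{t\le\tau\}$ satisfy $\sup_t\|K_t\|_p\le C$.

*Proof.* Put $\widetilde A_t=A_t\mathbf 1\{t<\tau\}$ and $\widetilde D_{k,n}=\widetilde A_{n-1}\cdots\widetilde A_k$.

On $\{k<\tau\}$, compare the next $n_0$ stages of the mixed model with the network frozen at $\theta_k$, started from $h_k$ and fed the same inputs. All weights in this window lie within $n_0\delta_\star<r$ of $\theta_k$. The distance $y_j$ between the two states after $j$ steps satisfies $y_0=0$ and $y_{j+1}\le M(y_j+n_0\delta_\star)$. By induction,

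$$
y_j+n_0\delta_\star\le(j+1)M^jn_0\delta_\star .
$$

Corresponding one-step derivatives therefore differ by at most $n_0^2M^{n_0}\delta_\star$. Their products over the window differ by at most $n_0^3M^{2n_0}\delta_\star\le1/10$.

This comparison is pathwise, so it holds however the weights depend on the inputs. Given $\mathcal F_k$, the frozen product has $p$-th moment at most $1/2$. Hence

$$
\mathbb E\big[|\widetilde D_{k,k+n_0}|^p\mid\mathcal F_k\big]^{1/p}\le2^{-1/p}+0.1<0.81 .
$$

On $\{k\ge\tau\}$ the left side is zero. Conditioning on successive windows gives $\mathbb E[|\widetilde D_{k,n}|^p\mid\mathcal F_k]^{1/p}\le C\rho_1^{n-k}$, where $\rho_1=0.81^{1/n_0}$.

Unrolling the Jacobian recursion and using Assumption 3,

$$
K_t\le1+|\widetilde D_{0,t}||J_0|+C\sum_{k<t}|\widetilde D_{k+1,t}|\,K_k^{1/2}.
$$

Let $m_T=\max_{t\le T}\|K_t\|_p$, which is finite because each $K_t$ is bounded. Conditioning the $k$-th summand on $\mathcal F_{k+1}$ gives $m_T\le C+Cm_T^{1/2}$. So $m_T\le C$ for all $T$. ∎

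### B.3 Proof of Theorem 4.2

*Decomposition of one step.* Work on $\{t<\tau\}$, and put

$$
u_t=\theta_{t+1}-\theta_t,\qquad e_t=\gamma_t^p\big(\delta_t^{1-p}+\log(1/\gamma_t)\big)+\gamma_t-\gamma_{t+1}.
$$

We have $K_t\ge1$, $K_{t+1}\le CK_t$ and $|u_t|\le\min\{\delta_t,M\gamma_tK_t\}$. In particular, the segment $[\theta_t,\theta_{t+1}]$ lies in $\Theta^r$. The clipping error satisfies

$$
|u_t+\gamma_tg_t|\le|\gamma_tg_t|\,\mathbf 1\{|\gamma_tg_t|>\delta_t\}\le C\delta_t^{1-p}\gamma_t^pK_t^p. \tag{8}
$$

For $t\le\tau$, define

$$
Z_t=J_t^\top V(\theta_t,h_t,x_t)+U(\theta_t,h_t,x_t).
$$

Let $Z'_{t+1}$ be $Z_{t+1}$ with $\theta_{t+1}$ replaced by $\theta_t$ in the first argument of $V$ and $U$. Put $\zeta_{t+1}=Z'_{t+1}-\mathbb E[Z'_{t+1}\mid\mathcal F_t]$. All of $Z_t,Z_{t+1},Z'_{t+1},\zeta_{t+1}$ have norm at most $CK_t$.

Given $\mathcal F_t$, the noise $\Xi_t$ is centered and independent of $x_{t+1}$. So (3) becomes

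$$
g_t=\nabla F(\theta_t)+Z_t-Z'_{t+1}+\zeta_{t+1}. \tag{9}
$$

The function $\omega$ is nondecreasing. It satisfies $\omega(a\eta)\le a^\nu\omega(\eta)$ for $a\ge1$, and $\eta^\nu\le\omega(\eta)\le C\eta^\nu(1+\log(1/\eta))$ for $0<\eta\le1$. Lemma B.2(b) therefore gives

$$
|Z_{t+1}-Z'_{t+1}|\le CK_t\,\omega(|u_t|)\le CK_t^p\gamma_t^\nu\big(1+\log(1/\gamma_t)\big). \tag{10}
$$

Combining (8)–(10) and using $\delta_t\le1$, we obtain

$$
u_t-\gamma_{t+1}Z_{t+1}+\gamma_tZ_t=-\gamma_t\nabla F(\theta_t)-\gamma_t\zeta_{t+1}+R_t,\qquad|R_t|\le Ce_tK_t^p. \tag{11}
$$

*Descent.* Let $\Phi_t=F(\theta_t)-\gamma_t\langle\nabla F(\theta_t),Z_t\rangle$. Since $\nabla F$ is $\nu$-Hölder, $\Phi_{t+1}-\Phi_t$ differs from the inner product of $\nabla F(\theta_t)$ with the left side of (11) by at most

$$
C|u_t|^p+C\gamma_{t+1}|u_t|^\nu|Z_{t+1}|\le C\gamma_t^pK_t^p .
$$

As $\nabla F$ is bounded, it follows that

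$$
\Phi_{t+1}-\Phi_t=-\gamma_t|\nabla F(\theta_t)|^2-\gamma_t\langle\nabla F(\theta_t),\zeta_{t+1}\rangle+R_t',\qquad|R'_t|\le Ce_tK_t^p. \tag{12}
$$

Since $\{t<\tau\}\in\mathcal F_t$, the terms containing $\zeta_{t+1}$ in (11) and (12), multiplied by $\mathbf 1\{t<\tau\}$, are martingale differences. By Lemma B.3 their $p$-th moments are at most $C\gamma_t^p$.

*Part (i).* Sum (12) over $t<T\wedge\tau$ and take expectations. We have $\sum_{t<T}e_t\le\mathcal E_T+1$ and $\Phi_0\le F(\theta_0)+C$. Also,

$$
\Phi_{T\wedge\tau}\ge\inf\ell-C\max_{t\le T}\gamma_tK_t\ge\inf\ell-C\Big(1+\sum_{t\le T}\gamma_t^pK_t^p\Big).
$$

Lemma B.3 now gives (i).

*Part (ii).* By Lemma B.3, $\sum_te_tK_t^p<\infty$ almost surely, and hence $\gamma_tK_t\to0$. By (2), both martingale series converge. On $\{\tau=\infty\}$, summing (12) shows that $F(\theta_t)+\sum_{k<t}\gamma_k|\nabla F(\theta_k)|^2$ converges. Since $F$ is bounded below, the series is finite and $F(\theta_t)$ converges. Since $\sum_t\gamma_t=\infty$, we also get $\liminf_t|\nabla F(\theta_t)|=0$.

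Summing (11) shows that $W_t=\theta_t+\sum_{k<t}\gamma_k\nabla F(\theta_k)$ converges. Suppose that $|\nabla F(\theta_t)|\ge2\varepsilon>0$ for infinitely many $t$. By Hölder continuity, there is a fixed $\eta\in(0,r)$ such that $|\nabla F|\ge\varepsilon$ within distance $\eta$ of each such $\theta_t$. The iterates must leave that ball. At the first exit time $t'$,

$$
\eta\le|\theta_{t'}-\theta_t|\le|W_{t'}-W_t|+\varepsilon^{-1}\sum_{k\ge t}\gamma_k|\nabla F(\theta_k)|^2 .
$$

The right side tends to zero as $t\to\infty$, a contradiction.

*Part (iii).* If $\tau<\infty$, then $\theta_\tau\in\Theta^r\setminus\Theta$. Summing (12) gives

$$
a\le C\sup_t\gamma_tK_t+\sup_n\Big|\sum_{t<n\wedge\tau}\gamma_t\langle\nabla F(\theta_t),\zeta_{t+1}\rangle\Big|+C\sum_te_tK_t^p .
$$

By Lemma B.3 and (2), the first two terms have expectation at most $C(\sum_t\gamma_t^p)^{1/p}\le C\mathcal E_\infty^{1/p}$. The third has expectation at most $C(\mathcal E_\infty+\gamma_0)$, and $\gamma_0\le\mathcal E_\infty^{1/p}$. Markov's inequality completes the proof. ∎

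### B.4 Consequences

*Proof of Corollary 4.3.* For $p=2$, substitute the stepsize into (1). For $p<2$, Lemma B.1 allows us to apply (1) with some $p'\in(p,2]$ and the corresponding $\delta_\star$. Since $\gamma^{p'-1}(1+\log(1/\gamma))=O(\gamma^{p-1})$, the bound is $O(1/(\gamma T)+\gamma^{p-1})$. Take $\gamma=T^{-1/p}$. ∎

*Proof of Theorem 4.4.* Choose compact sets $\Theta_j\subset\mathcal U$ such that every compact subset of $\mathcal U$ lies in one of them. By Lemma B.1, $\Theta_j$ is $p_j$-stable for some $p_j\in(1,2]$. The schedule has $\delta_t\to0$ and $\sum_t\gamma_t=\infty$. It also has $\mathcal E_\infty<\infty$ for every $p>1$, because $\gamma_t^p\delta_t^{1-p}=(t+1)^{-(p+1)/2}$.

For each $j$ and each sufficiently large integer $t_0$, apply Theorem 4.2(ii) from time $t_0$, conditionally on $\mathcal F_{t_0}$. Alternative (ii) then holds almost surely on the event that $\theta_t\in\Theta_j$ for all $t\ge t_0$. If alternative (i) fails, one of these countably many events occurs. ∎

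### B.5 UORO

UORO keeps $J_t$ of rank at most one. It draws a uniform $\xi\in\{\pm1\}^m$ and factors $A_tJ_t=yz^\top$ and $\xi\xi^\top B_t=y'z'^\top$. The factors satisfy $|y|=|z|$ and $|y'|=|z'|$, with $y'$ a nonnegative multiple of $\xi$. It then sets $J_{t+1}=(y+y')(z+z')^\top$, so

$$
\Xi_t=(\xi\xi^\top-I)B_t+yz'^\top+y'z^\top .
$$

The first term is centered and has norm at most $m|B_t|$. The other two are odd in $\xi$, and each has norm at most $(m|A_tJ_t||B_t|)^{1/2}$. Hence Assumption 3 holds with $\sigma=3m$.

## Appendix C: Lower Bounds

### C.1 A doubling network

Fix $\kappa\ge1$ and put $q=2^{-\kappa}$. The data chain has states $k$, $(k,1)$ and $(k,2)$ for integers $k\ge0$. From $k$ it moves to $k+1$ with probability $q$, and otherwise to $(k,1)$. It then moves deterministically along $(k,1)\to(k,2)\to0$.

From any state, the chain reaches $0$ within three steps with probability at least $1-q$. A cycle from $0$ has length $k+3$ with probability $(1-q)q^k$. Hence $P^6(x,\{0\})\ge(1-q)^2q^3$ for all $x$, which gives Assumption 1. The states $(k,1)$ and $(k,2)$ each have stationary probability

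$$
\pi_k=\frac{(1-q)q^k}{3+q/(1-q)}\ge\frac{q^k}8 .
$$

Let $\mathcal S$ be the closed unit disk in $\mathbb C$. For $\beta\in[1,2)$, define

$$
f(\theta,h,0)=e^{i\beta\theta},\qquad f(\theta,h,k)=h^2\quad(k\ge1),\qquad f(\theta,h,(k,j))=h .
$$

The derivative $\partial h_n/\partial h_0$ has norm at most $2^n$. It vanishes unless $x_0,\dots,x_{n-1}$ all differ from $0$, which has probability at most $q^{n-3}$. Thus

$$
\Lambda_n(\theta,p)\le q^{-3}\,2^{(p-\kappa)n}. \tag{13}
$$

Let the loss be $a_{k,j}\operatorname{Im}h$ at state $(k,j)$, with $|a_{k,j}|\le2$, and zero elsewhere. By (13), $\mathbb R$ is $p$-stable for every $p<\kappa$, uniformly in $\beta$ and the coefficients. The objective is

$$
F(\theta)=\sum_{k\ge0}\pi_k(a_{k,1}+a_{k,2})\sin(\beta2^k\theta). \tag{14}
$$

Start RTRL at $x_0=0$ and $\theta_0=0$. If a cycle begins with weight $\theta$ and reaches $(k,j)$, the RTRL gradient there is

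$$
a_{k,j}\,\beta2^k\cos(\beta2^k\theta). \tag{15}
$$

At all other states the gradient is zero.

*Proof of Theorem 5.1.* Every $Q\ge1$ can be written as $\beta2^n$ with $\beta\in[1,2)$ and $n\geq0$, and then $\pi_n\ge Q^{-\kappa}/8$. Coefficients not specified below are zero. We first obtain the bound $c\gamma^{\kappa-1}$.

**Case 1: $\delta\ge\sqrt\gamma$.** Take $Q=2\pi/\sqrt\gamma$ and $a_{n,1}=1/(2\pi)$. If $\theta\in\sqrt\gamma\,\mathbb Z$, then by (15) each nonzero update equals $-\sqrt\gamma$ and is unaffected by clipping. So all iterates stay in this lattice. There, $F'=\pi_nQ/(2\pi)\ge Q^{1-\kappa}/(16\pi)$.

**Case 2: $\delta<\sqrt\gamma$.** Take $Q=1/\sqrt\gamma$, $a_{n,1}=2$ and $a_{n,2}=-1$. In a cycle that begins at $\theta=0$ and reaches $(n,1)$, the two gradients are $2Q$ and $-Q$. Both updates are clipped, so the weight moves to $-\delta$ and returns to $0$. Since $Q\delta<1$, every iterate has $F'\ge Q^{1-\kappa}\cos(1)/8$.

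In both cases $|F'(\theta_t)|^2\ge c\gamma^{\kappa-1}$ for all $t$.

For the other bound, keep the network and use the loss $\ell=\sin(a\theta)$ with $a=\min\{1,(\gamma T)^{-1/2}\}$. For $t<T$ we have $|a\theta_t|\le\gamma Ta^2\le1$, so $|F'(\theta_t)|^2\ge a^2\cos^2(1)$.

Choosing the better of the two instances proves the first inequality of the theorem. The second follows by comparing $\gamma$ with $T^{-1/\kappa}$. ∎

*Proof of Proposition 5.2.* Take $\kappa=\beta=1$, $a_{k,1}=1$ and $a_{k,2}=0$ for all $k$. The stability claims follow from (13). By (14), $F$ is a positive multiple of $\sum_k2^{-k}\sin(2^k\theta)$. Hardy (1916) proved that $\sum_ka^k\sin(b^k\theta)$ and $\sum_ka^k\cos(b^k\theta)$ have no finite derivative at any point when $0<a<1$, $b>1$ and $ab\ge1$. ∎

The same coefficients with $1<\kappa<2$ give an instance covered by Theorem 4.2. By Hardy's theorem its gradient $F'$ is nowhere differentiable, and hence not Lipschitz. By (15), its frozen gradient estimator at $\theta=0$ has infinite stationary variance. So both standard assumptions mentioned in Section 2 can fail within our setting.

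### C.2 Divergence without clipping

*Proof of Proposition 5.3.* Let $x_t=(s_t,s_{t+1})$, where each new sign is uniform on $\{\pm1\}$ and independent of the past. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Choose a smooth $\psi:\mathbb R\to[-1,1]$ supported in $[0,2]$, with $\psi(1)=0$ and $\psi'(1)=1$. With $\lambda=5/4$ and $\mathcal S=[-2,2]$, define

$$
\begin{aligned}
f(\theta,h,(s,s'))&=\chi(s\theta)\tanh(\lambda h)+\psi(\theta),\\
\ell(\theta,h,(s,s'))&=\mathbf 1\{s\ne s'\}\Big(\sqrt{1+(\theta-1)^2}+sh\Big).
\end{aligned}
$$

For frozen $\theta$, at least one of the two signs makes $\chi(s\theta)$ vanish. Hence $\Lambda_n(\theta,2)\le4(25/32)^n$, and $\mathbb R$ is $2$-stable. For $t\ge2$, the state $h_t^\theta$ is independent of $(s_t,s_{t+1})$, which gives the stated formula for $F$.

Start from $\theta_0=1$, $h_0=J_0=0$ and $x_0=(1,1)$. Choose $N\ge2$ such that $\gamma_N\lambda^{N-1}\ge24$ and $\gamma_{t+1}\ge0.9\gamma_t$ for all $t\ge N$. Consider the event that $s_0=\dots=s_N=1$, $s_{N+1}=-1$, and the sign changes infinitely often. It has positive probability. On this event, $\theta_t=1$, $h_{t+1}=0$ and $J_{t+1}=\lambda J_t+1$ for $t\le N$.

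At any later time with $h_t=0$ and $s_t\theta_t\ge2$, we have $h_{t+1}=0$ and $J_{t+1}=\lambda J_t$. As long as this condition persists, $a_t=\gamma_tJ_t$ satisfies $a_N\ge24$ and

$$
a_{t+1}\ge\tfrac98a_t\ge a_t+3\qquad(t\ge N).
$$

Let $N=t_1<t_2<\cdots$ be the times at which $s_t\ne s_{t+1}$. The weight changes only at these times. Let $y_j$ be the value of $s_t\theta_t$ for $t_j<t\le t_{j+1}$, and put $y_0=1$. The update rule gives

$$
y_j=a_{t_j}-y_{j-1}+\varepsilon_j,\qquad|\varepsilon_j|\le1 .
$$

In particular $y_1\ge22$. If $y_1,\dots,y_j\ge2$, then the growth of $a_t$ persists up to time $t_{j+1}$, and

$$
y_{j+1}\ge y_{j-1}+a_{t_{j+1}}-a_{t_j}-2\ge y_{j-1}+1\ge2 .
$$

By induction this holds for every $j$, so $y_j\to\infty$. Therefore $|\theta_t|\to\infty$ and $F(\theta_t)\to\infty$. ∎

## Appendix D: Derivation of the TBPTT Rate

*Proof of Theorem 6.1.* Condition on the history at the start of a chunk, including its first input. Write $\vartheta$ for its weights and $v=\nabla F(\vartheta)$.

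The chunk gradient $G$ is the sum of $H$ exact RTRL gradients of the frozen network, with the Jacobian started at zero. Identity (9) applies with $Z'=Z$ and telescopes to

$$
G=Hv+Z_0-Z_H+\sum_{n=1}^H\zeta_n .
$$

By Step 1 of Lemma B.2, every $Z_n$ and $\zeta_n$ has $L^p$ norm at most $C$. Using (2), we obtain

$$
|\mathbb EG-Hv|\le C,\qquad\mathbb E|G|^p\le C\big(H^p|v|^p+H\big).
$$

Since $\Theta=\mathbb R^d$, the gradient $\nabla F$ is globally $(p-1)$-Hölder. Hence

$$
F(\vartheta)-\mathbb EF(\vartheta-\gamma G)\ge\gamma H\Big(|v|^2-\frac{C|v|}H-C(\gamma H)^{p-1}|v|^p-C\gamma^{p-1}\Big).
$$

We have $\gamma H\le\sqrt\gamma$ and $|v|\le C$, so the third term in the parentheses is at most $C\gamma^{(p-1)/2}|v|$ in magnitude. By Young's inequality, the right side is at least

$$
\gamma H\Big(\tfrac12|v|^2-CH^{-2}-C\gamma^{p-1}\Big).
$$

Take expectations, sum over the $N$ chunks, and divide by $\gamma T/2$. ∎
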